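# Exact Tracking Limits for Autoregressive Low-rank Matrices, With and Without Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive matrix completion algorithms absorb each incomplete matrix into a running estimate and then discard it. This paper determines the least error of any tracker, and the cost of discarding measurements, for $N\times N$ Gram matrices of fixed rank whose factors follow a Gaussian autoregression with coefficient $\nu$. Entries are sampled with probability $\rho$ in Gaussian noise of variance $s^2$, and $N\to\infty$ with $\rho N\to\infty$ and $\gamma=\rho N/s^2$ fixed. Starting from known factors, the limiting mean-square error in every slot is found exactly for two classes of trackers. With unlimited memory, it stays bounded away from the error of the zero estimate if and only if $\gamma>(1-\nu^2)/(1+\nu^2)$. With $o(\rho N^2)$ bits carried between slots and unlimited computation, the threshold is $1-\nu^2$, and $O(N)$ bits suffice to approach the best error in this class. Forgetting past measurements therefore raises the required signal-to-noise ratio by exactly the factor $1+\nu^2$.**

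***Index Terms*—Low rank matrix completion, Bayesian tracking, memory lower bounds, phase transitions**

## I. Introduction

An adaptive filter replaces its entire past by a short summary. Tripathi, Mohan, and Rajawat [1] applied this principle to time-varying low-rank matrices. They proposed three least mean squares (LMS) algorithms, called ASVT, SVR-LMS, and PLMS, and bounded their errors in terms of the step size, the noise, and the drift. Such upper bounds leave two questions open. How accurately can the matrices be tracked by any method? Is anything lost by keeping only a compact summary?

This paper answers both questions for the autoregressive dynamics used in the localization experiment of [1, Sec. IV-A]. The measurements here are inner products of the node coordinates, in place of squared distances. The matrices are large, and the signal-to-noise ratio (SNR) per row is fixed.

The first result is the exact limiting error with unlimited memory. The second, which is the main contribution, is the exact limiting error when the memory has many bits per row but far fewer bits than one slot has samples. The lower bound allows arbitrary encoding and computation. It shows that no such tracker improves on a recursion that stores one $N\times r$ factor. The two errors have different thresholds, so there is an interval of SNRs in which tracking is possible only with a memory of the order of a whole slot of data.

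Sec. I-A discusses earlier work, and Sec. II gives the model. The trackers and the theorems appear in Sec. III. Sec. IV evaluates the formulas, and Sec. V concludes. All proofs are in the appendices.

### A. Related Work

Rates for dynamic matrix recovery were obtained in [2], [3]. Tracking bounds for first-order methods, including lower bounds, appear in [4], [5]. These works do not identify the optimal error among all trackers or its dependence on memory.

For a static low-rank matrix, the limiting Bayes error is known [6]. The closest rigorous results are the multiview formulas of [7], [8]. The variational formula for mutual information used below is of that type, and no novelty is claimed for its form. It is proved directly because of the masks and the causal error criterion. The ratio $(1-\nu^2)/(1+\nu^2)$ also occurs in the cavity-method prediction of [9] for offline detection of dynamic communities.

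One-pass message passing was studied in [10], and lower bounds within the class of first-order methods were proved in [11]. Memory lower bounds for arbitrary algorithms are known at the level of rates for correlation detection [12] and tensor PCA [13]. To my knowledge, an exact memory-constrained error for low-rank tracking has not been obtained before.

Several standard ideas are borrowed. They are the relations between information and estimation error [14], [15], Guerra's interpolation as used in [16], the area argument of [17], estimators built from self-avoiding walks [18], and decorrelation by a weak Gaussian observation [19], [20]. The new ingredient is Lemma 5, which bounds the information that any short summary of a slot must lose.

The notation is as follows. Norms and inner products of matrices are Frobenius, and $\odot$ is the entrywise product. Inequalities between vectors are entrywise. The symbols $H$, $h$, and $I(\cdot\,;\cdot)$ denote entropy, differential entropy, and mutual information in nats. Implied constants may depend on $r,\nu,\gamma$, and the time horizon.

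## II. Problem Formulation and Background

The factors $U_t\in\mathbb R^{N\times r}$, the targets $X_t$, and the measurements $M_t$ obey
$$U_t=\nu U_{t-1}+\sqrt{1-\nu^2}\,\Xi_t,\qquad X_t=U_tU_t^T,\qquad M_t=J_t\odot(X_t+E_t).\tag{1}$$
The following assumptions hold throughout.

**A1.** The entries of $U_0,\Xi_1,\Xi_2,\ldots$ are independent $\mathcal N(0,1)$ variables. The rank $r$ and the coefficient $\nu\in(0,1)$ are fixed.

**A2.** The matrices $J_t$ and $E_t$ are symmetric with zero diagonal. Their entries above the diagonal are Bernoulli($\rho$) and $\mathcal N(0,s^2)$, respectively. All these entries are independent of one another and of the factors.

**A3.** As $N\to\infty$, we have $d:=\rho N\to\infty$ and $s^2=d/\gamma$, with $\gamma>0$ fixed.

A *tracker with $B$ bits* keeps a state $S_t\in\{0,1\}^B$. The state $S_t$ and the output $\hat X_t$ are arbitrary measurable functions of $S_{t-1}$, $M_t$, and some free information. The free information consists of $U_0$, the masks $J_1,\ldots,J_t$, and a random seed. Define
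$$\mathcal E_t(B):=\inf\frac{\mathbb E\|\hat X_t-X_t\|^2}{rN^2},\tag{2}$$
where the infimum is over these trackers. For $B=\infty$, all past measurements may be used. The zero estimate has error $1+o(1)$.

For every $N$ and $B$, the error $\mathcal E_t(B)$ is nondecreasing in $t$. Indeed, a tracker that is given $U_1$ can simulate slot 1 with its seed, and then imitate a tracker that started one slot earlier. A lower bound for one slot therefore holds for all later slots, uniformly in time.

Each steady-state bound in [1] is at least $\sigma/(2\rho)$, where $\sigma^2=\mathbb E\|J_t\odot E_t\|^2$. After squaring and normalizing as in (2), this is $(1-o(1))N/(4\gamma r)$. Those bounds thus diverge under A3, whereas the optimal errors turn out to have nontrivial limits.

## III. Proposed Methods and Their Optimality

### A. The Scalar Tracking Problem

Let $x_0,\ldots,x_T$ be a scalar autoregression with coefficient $\nu$ and unit variance. Given $x_0$, the covariance of $x_1,\ldots,x_T$ is $[C]_{t\tau}=\nu^{|t-\tau|}-\nu^{t+\tau}$. If each $x_t$ is observed in Gaussian noise at SNR $\gamma q_t$, the Kalman smoother explains the fraction
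$$F_t(q):=1-\big[(C^{-1}+\gamma\,\mathrm{Diag}(q))^{-1}\big]_{tt}\tag{3}$$
of its variance.

The connection with (1) is that an estimate explaining a fraction $q_t$ of $U_t$ turns $M_t$ into an observation of each row at SNR $\gamma q_t$. By Lemma 3, the equation $q=F(q)$ has a unique solution $q^{(T)}\in[0,1]^T$. Denote its last entry by $\bar q_T$.

Using the Kalman filter instead of the smoother gives a second sequence. Set $\tilde q_0=1$, and let $\tilde q_t$ be the unique root in $(0,1)$ of
$$\frac1{1-\tilde q_t}=\frac1{1-\nu^2\tilde q_{t-1}}+\gamma\tilde q_t.\tag{4}$$

### B. Tracking with Stored Measurements

Put $A_t=M_t/d$. For a word $w=(t_1,\ldots,t_k)$ of slot indices, define
$$[A^{[w]}]_{ij}=\sum\ \prod_{l=1}^k[A_{t_l}]_{i_{l-1}i_l},\tag{5}$$
where the sum is over walks $i=i_0,\ldots,i_k=j$ with distinct vertices. The empty word gives the identity. Write $A_t^{[k]}$ when all $k$ letters equal $t$. Let $\Pi(\hat U)$ be a rank-$r$ orthogonal projector whose range contains the columns of $\hat U$.

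> **Algorithm 1: The Resmoothing Tracker**
> **Data:** $U_0$, $M_1,\ldots,M_T$, and finitely many coefficients $c_w$ from Appendix B
> Calculate $\hat U=\sum_w c_wA^{[w]}U_0$
> **Result:** $\hat X_T=\bar q_TN\,\Pi(\hat U)$

The next theorem is proved in Appendices B and C.

**Theorem 1.** *Under A1–A3, for every fixed $T$,*
$$\lim_{N\to\infty}\mathcal E_T(\infty)=1-\bar q_T^{\,2}.\tag{6}$$
*For every $\eta>0$, Algorithm 1 can be implemented with $O_\eta(\rho N^2)$ bits so that its limiting error is at most $1-\bar q_T^{\,2}+\eta$.*

Although the output is causal, (6) involves a smoother. New data improve the estimates of old factors. This makes old measurements more informative, which in turn improves the estimate of the present factor.

### C. Tracking with Limited Memory

> **Algorithm 2: The One-Pass Tracker**
> **Initialization:** $\hat U_0=U_0$, a mesh $\delta$, and finitely many coefficients $c_{t,k}$ from Appendix B
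> **for** $t=1,2,\ldots$ **do**
>   Update $\hat U_t=\sum_kc_{t,k}A_t^{[k]}\hat U_{t-1}$, rounding each entry to $\delta\mathbb Z$
>   If $\|\hat U_t\|^2>N/\delta$, reset $\hat U_t=0$
>   Output $\hat X_t=\tilde q_tN\,\Pi(\hat U_t)$
> **end**

The main result is proved in Appendices B and D.

**Theorem 2.** *Under A1–A3, fix $t$. If $B=o(\rho N^2)$, then*
$$\liminf_{N\to\infty}\mathcal E_t(B)\ge1-\tilde q_t^{\,2}.\tag{7}$$
*For every $\eta>0$, Algorithm 2 can be implemented with $O_\eta(N)$ bits so that its limiting error is at most $1-\tilde q_t^{\,2}+\eta$. Hence $\mathcal E_t(B)\to1-\tilde q_t^{\,2}$ whenever $B/N\to\infty$ and $B=o(\rho N^2)$.*

The optimal error is thus constant over a wide range of memory sizes. Extra singular vectors, random sketches, and subsamples of old data bring no improvement in the limit unless they occupy order $\rho N^2$ bits.

Theorem 1 bounds the error of all three algorithms of [1] from below, for every tuning. Theorem 2 also applies to any implementation of PLMS that stores its low-rank iterate in $o(\rho N^2)$ bits. It does not cover the dense states of ASVT and SVR-LMS.

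### D. Steady-State Behavior

Put $\beta=(1+\nu^2)/(1-\nu^2)$, and define
$$\psi(z)=\frac12\log\frac{\beta+z+\sqrt{1+2\beta z+z^2}}{\beta+1},\qquad \mathcal E_\star=\min_{0\le q\le1}\Big\{(1-q)^2+\frac{4\psi(\gamma q)}{\gamma}\Big\}.\tag{8}$$
The last theorem is proved in Appendix E.

**Theorem 3.** *The sequences $\bar q_t$ and $\tilde q_t$ are nonincreasing. Their limits $\bar q$ and $\tilde q$ have the following properties.*

1. *$\tilde q>0$ if and only if $\gamma>1-\nu^2$. In that case $\gamma(1-\tilde q)(1-\nu^2\tilde q)=1-\nu^2$.*
2. *$\nu^4\bar q^{\,2}\le1-\mathcal E_\star\le\bar q^{\,2}$, and $\bar q>0$ if and only if $\gamma>1/\beta$.*
3. *$\bar q>\tilde q$ whenever $\gamma>1/\beta$.*
4. *Under A1–A3, for every $\eta>0$ there is a $T$ with the following property. The conditional mean based on the last $T$ slots, without $U_0$, has error at most $\mathcal E_\star+\eta$ for all large $N$ and all $t\ge T$.*

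Consider the interval $1/\beta<\gamma\le1-\nu^2$. By part 4, a sliding window beats the zero estimate by a fixed margin forever, even from a cold start. By Theorem 2 and monotonicity in $t$, every tracker with $o(\rho N^2)$ bits has steady-state error at least $1-o(1)$, even from a perfect start. This comparison remains valid when $t\to\infty$ before $N\to\infty$.

## IV. Numerical Illustration

The values below are evaluations of the formulas, not simulations. For $\nu=0.95$, as in [1], the two thresholds are $0.0512$ and $0.0975$. They differ by $2.79$ dB.

Both errors have closed forms for slow drift. Let $\nu\to1$ with $a=\gamma\beta\ge1$ fixed. Then $4\psi(\gamma q)/\gamma\to2(\sqrt{1+2aq}-1)/a$ uniformly in $q$. The minimizer $q=1-y$ of the limit in (8) satisfies $2ay^2=1+y$. Theorem 3 gives
$$1-\bar q^{\,2}\to\frac{y(y^2-3y+4)}{1+y},\quad y=\frac{1+\sqrt{1+8a}}{4a},\qquad 1-\tilde q^{\,2}\to1-\big[1-\sqrt{2/a}\,\big]_+^2.$$

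| $a$ | 1 | 2 | 4 | 10 | 50 |
|---|---|---|---|---|---|
| Unlimited memory | 1 | 0.972 | 0.864 | 0.663 | 0.352 |
| Limited memory | 1 | 1 | 0.914 | 0.694 | 0.360 |

The thresholds differ by a factor of two, while the ratio of the two errors tends to one at high SNR.

## V. Conclusion

For Gram matrices with Gaussian autoregressive factors and fixed SNR per row, the optimal tracking error was determined with unlimited and with limited memory. The change between the two occurs at order $\rho N^2$ bits.

Several questions remain. The results do not cover rectangular matrices, distance measurements, or bounded $\rho N$. The guarantee for Algorithm 2 takes $N\to\infty$ at a fixed time and uses $U_0$. Both algorithms run in polynomial time for a fixed accuracy and horizon, but they are designed for the proofs and not for speed. The exact errors of the algorithms of [1] in this regime were not computed.

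## Appendix A: Preliminaries

Let $V$ be a random vector in $\mathbb R^n$ with finite fourth moments. Let $D_z$ consist of side information $Z$ and the observation $\sqrt z\,V+G$, where $G$ is independent standard Gaussian noise. For a function $f(V)$ with finite fourth moment,
$$\frac{d}{dz}I(V;D_z)=\frac12\mathbb E\|V-\mathbb E[V|D_z]\|^2,\qquad \frac d{dz}\mathbb E\,\mathrm{Var}(f|D_z)=-\mathbb E\|\mathrm{Cov}(f,V|D_z)\|^2.\tag{9}$$
The first identity is from [15]. The second follows from the filtering equation $d\,\mathbb E[f|D_z]=\mathrm{Cov}(f,V|D_z)\,dW_z$, where $W$ is the innovation Brownian motion; see [19], [20].

Write $\mathsf P(V|Z)=\mathbb E\|V-\mathbb E[V|Z]\|^2/n$ and $\mathsf N(V|Z)=e^{2h(V|Z)/n}/(2\pi e)$. The Gaussian maximum-entropy property and the conditional entropy power inequality [21] give
$$\begin{gathered}\mathsf N(V|Z)\le\mathsf P(V|Z),\qquad I(V;\sqrt zV+G\,|Z)\le\frac n2\log(1+z\mathsf P(V|Z)),\\ \mathsf N(\nu V+\sqrt{1-\nu^2}\,G\,|Z)\ge\nu^2\mathsf N(V|Z)+1-\nu^2.\end{gathered}\tag{10}$$

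In the proofs, slot $t$ may have its own SNR $\gamma_t$, with noise variance $d/\gamma_t$. Unindexed symbols denote either one slot or the collection of slots under consideration.

**Lemma 1.** *For $q\in[0,1]$ and any estimate $\hat U$ of $U$ with $0<\mathbb E\|\hat U\|^2<\infty$, the normalized error of $qN\Pi(\hat U)$ is at most*
$$1+q^2-2q\,\frac{(\mathbb E\langle U,\hat U\rangle)^2}{Nr\,\mathbb E\|\hat U\|^2}+O(1/N).$$
*Changing $\hat U$ on an event of probability $\delta$ changes the error by $O(\sqrt\delta)$.*

*Proof:* We have $\|X-qN\Pi\|^2=\|X\|^2-2qN\|\Pi U\|^2+q^2N^2r$ and $\mathbb E\|X\|^2=rN^2+O(N)$. Apply Cauchy–Schwarz to $\mathbb E\langle U,\hat U\rangle=\mathbb E\langle\Pi U,\hat U\rangle$. The last claim follows from $\|\Pi U\|\le\|U\|$ and $\mathbb E\|U\|^4=O(N^2)$. ∎

**Lemma 2.** *Consider finitely many slots, and suppose that $(U,Z)$ is independent of their masks and noise. Let $\mathcal M_t$ be the normalized minimum mean-square error of $X_t$ given $D=(Z,J,M)$. Uniformly in $Z$ and in bounded SNRs,*
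$$\frac{\partial}{\partial\gamma_t}I(U;M|Z,J)=\frac{Nr}4(\mathcal M_t+o(1)).\tag{11}$$
*Moreover, for any $q_t\in[0,1]$ and independent standard Gaussian matrices $G_t$,*
$$I(U;M|Z,J)\le I\big(U;(\sqrt{\gamma_tq_t}\,U_t+G_t)_t\,\big|Z\big)+\frac{Nr}4\sum_t\gamma_t(1-q_t)^2+o(N).\tag{12}$$

*Proof:* By (9), the derivative equals $(2d)^{-1}\sum_{i<j}\mathbb E\big[[J_t]_{ij}\mathrm{Var}([X_t]_{ij}|D)\big]$. Observing one entry changes its expected conditional variance by at most $(\gamma_t/d)\,\mathbb E[X_t]_{ij}^4$, again by (9). Each summand is therefore $\rho\big(\mathbb E\,\mathrm{Var}([X_t]_{ij}|D)+O(1/d)\big)$. This proves (11).

For (12), observe slot $t$ at SNR $\theta\gamma_t$, and observe $U_t$ directly at SNR $(1-\theta)\gamma_tq_t$. Let $1-Q_t$ be the resulting minimum error per entry of $U_t$. Lemma 1, applied to the conditional mean, gives $\mathcal M_t\le1-Q_t^2+o(1)$. The derivative in $\theta$ of the total information is thus at most
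$$\frac{Nr}4\sum_t\gamma_t\big[1-Q_t^2-2q_t(1-Q_t)\big]+o(N).$$
Each bracket equals $(1-q_t)^2-(Q_t-q_t)^2$. Integrate over $\theta\in[0,1]$. ∎

For a positive definite matrix $P$ and $\kappa\ge0$, put $\Gamma(q)=\mathrm{Diag}(\gamma_tq_t+\kappa)$ and
$$F_t(q)=1-[(P+\Gamma(q))^{-1}]_{tt},\qquad \Phi(q)=\sum_t\frac{\gamma_t(1-q_t)^2}4+\frac12\log\det(I+P^{-1}\Gamma(q)).$$
Unless stated otherwise, $P=C^{-1}$. In that case $F_t(0)\ge\nu^{2t}>0$.

**Lemma 3.** *Suppose that $F(0)>0$ and all $\gamma_t>0$. Then $F$ has a unique fixed point $q^*$ in $[0,1]^T$, and iteration from any $q$ with $F(q)\ge q$ increases to it. The point $q^*$ is continuous and nondecreasing in the SNRs, and is the unique minimizer of $\Phi$ on $[0,1]^T$. The minimum $\Phi^*$ satisfies*
$$\partial_{\gamma_t}\Phi^*=\tfrac14(1-q_t^{*2}),\qquad\partial_\kappa\Phi^*=\tfrac12\sum_t(1-q_t^*).\tag{13}$$

*Proof:* Matrix inversion is decreasing and convex, so each $F_t$ is increasing and concave. Monotone iteration gives a fixed point, and all fixed points are positive. If $q$ and $q'$ are fixed points with $\theta=\min_tq_t/q'_t<1$, then
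$$q\ge F(\theta q')\ge\theta q'+(1-\theta)F(0)>\theta q',$$
which is a contradiction. Uniqueness follows, and it implies the continuity and monotonicity claims.

The derivative $\partial_{q_t}\Phi=\gamma_t(q_t-F_t(q))/2$ is negative at $q_t=0$ and positive at $q_t=1$. Every minimizer is therefore a fixed point. Since the minimizer is unique, the envelope theorem gives (13). ∎

## Appendix B: Analysis of the Two Algorithms

For later use, allow extra observations $\sqrt\kappa\,U_t+G_t$. Let $\mathcal H_0$ be the span of the scalar variables $x_t$ and their noisy versions $g_t$, with covariance as the inner product. Each $f\in\mathcal H_0$ defines an $N\times r$ matrix $\mathbf f$ whose entries are independent copies of $f$. For example, $x_t$ defines $U_t$.

Let $\mathcal H$ be the orthogonal sum of copies of $\mathcal H_0$ indexed by words, with $\mathcal H_0$ itself at the empty word. Let $L_t$ prepend the letter $t$. The $L_t$ are isometries whose ranges are orthogonal to one another and to $\mathcal H_0$. Define
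$$\mathcal A_t\xi=\langle x_t,\xi\rangle x_t+\gamma_t^{-1/2}L_t\xi,\qquad\mathcal A_w=\mathcal A_{t_1}\cdots\mathcal A_{t_k}.\tag{14}$$
A *labelled edge* is a pair of vertices together with a slot.

**Lemma 4.** *For fixed words $w,w'$ and $f,f'\in\mathcal H_0$,*
$$(Nr)^{-1}\mathbb E\langle A^{[w]}\mathbf f,A^{[w']}\mathbf f'\rangle\to\langle\mathcal A_wf,\mathcal A_{w'}f'\rangle.$$
*If $R$ has entries bounded by $\delta$, and $(U,R)$ is independent of the masks and noise in the slots of $w$, then $\mathbb E\|A^{[w]}R\|^2=O_w(\delta^2N)$.*

*Both claims remain true if (5) includes additional walks that do not repeat a labelled edge. Only the mean and variance of the noise distribution are used.*

*Proof:* Given the factors, distinct labelled edges are independent, and
$$\mathbb E[A_t]_{ij}=\frac{[X_t]_{ij}}N,\qquad\mathbb E[A_t]_{ij}^2=\frac{1+\gamma_t[X_t]_{ij}^2/d}{\gamma_tN}.$$
Fix a row $i$ and expand the product over pairs of walks from $i$. A pair spans a connected multigraph with $v+1$ vertices and $v'\ge v$ labelled edges, each used once or twice. The conditional expectation of its edge product is $N^{-v'}$ times a polynomial in the factors with bounded coefficients. There are finitely many patterns, each with at most $N^v$ pairs. This proves the bound for $R$, and shows that only trees contribute to the limit.

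In a tree, both walks have distinct vertices. They share their first $l\ge0$ labelled edges and are disjoint afterwards. Each such pattern has $N^v(1-o(1))$ pairs, and its shared edges contribute $(\gamma_{t_1}\cdots\gamma_{t_l})^{-1}+o(1)$. Averaging along a branch from its leaf replaces an edge of slot $t$ by the map $f\mapsto\langle x_t,f\rangle x_t$. The limit is therefore
$$\sum_l(\gamma_{t_1}\cdots\gamma_{t_l})^{-1}\big\langle\Pi_0\mathcal A_{w_{>l}}f,\ \Pi_0\mathcal A_{w'_{>l}}f'\big\rangle.$$
Here $\Pi_0$ projects onto $\mathcal H_0$, and the sum is over those $l$ for which the first $l$ letters agree. Expanding (14) gives the same expression. ∎

*Algorithm 1.* Say that $\xi$ has *quality* $q$ for $x_t$ if $\langle x_t,\xi\rangle=\|\xi\|^2=q$. In that case $\mathcal A_t\xi$ is $qx_t$ plus an orthogonal noise of variance $q/\gamma_t$. It is thus an observation of $x_t$ at SNR $\gamma_tq$.

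Start from $\xi_1=\cdots=\xi_T=0$. Repeatedly replace every $\xi_t$ by the projection of $x_t$ onto the span of $x_0$, the $g_\tau$, and the $\mathcal A_\tau\xi_\tau$. The noises are orthogonal across slots, so the quality vector evolves by $q\mapsto F(q)$ and converges to $q^*$. After finitely many steps, each $\xi_t$ is a finite combination of terms $\mathcal A_wf$ with $f$ observed. Lemma 4 gives
$$\limsup_{N\to\infty}\mathsf P(U_t|\text{all observations})\le1-q_t^*.\tag{15}$$
For $\kappa=0$, the expansion $\xi_T=\sum_wc_w\mathcal A_wx_0$ defines the coefficients of Algorithm 1. Lemma 1 then gives its error bound.

To limit the memory, quantize each sample with mesh $\delta s$ and a subtractive uniform dither drawn from the seed. This adds independent centered noise of variance $\delta^2s^2/12$. It replaces $\gamma$ by $\gamma/(1+\delta^2/12)$, which changes $\bar q_T$ by an arbitrarily small amount. With probability $1-o(1)$, there are $O(\rho N^2)$ stored integers and their squares sum to $O_\delta(\rho N^2)$. Such a list can be encoded in $O_\delta(\rho N^2)$ bits. Lemma 1 handles the overflow event.

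*Algorithm 2.* Start from $\xi_0=x_0$. Suppose that $\xi_{t-1}$ has quality $q'$ for $x_{t-1}$ and involves only slots before $t$. Then $\xi=\nu\xi_{t-1}$ has quality $\nu^2q'$ for $x_t$. Repeatedly replace $\xi$ by the projection of $x_t$ onto the span of $\xi_{t-1}$ and $\mathcal A_t\xi$. Since $L_t\xi$ is orthogonal to $\xi_{t-1}$, the quality evolves by
$$q\mapsto1-\big((1-\nu^2q')^{-1}+\gamma q\big)^{-1}.$$
Stopping after finitely many steps gives $\xi_t=\sum_kc_{t,k}\mathcal A_t^k\xi_{t-1}$. By Lemma 3 with $T=1$, the qualities can be made arbitrarily close to (4) over any fixed horizon.

Without rounding and resets, $\hat U_t$ is a sum over walks that are self-avoiding within each slot, so Lemma 4 applies. Rounding errors are bounded by $\delta$ and independent of later masks and noise. They contribute $O(\delta^2N)$ in mean square, by the second claim of that lemma. A reset has probability $O(\delta)$ by Markov's inequality. The state is a lattice point in a ball and needs $O(N\log(1/\delta))$ bits. Lemma 1 now gives the achievability claim of Theorem 2.

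Finally, omit the resets and let the accuracy improve sufficiently slowly with $N$. Over any fixed horizon, this gives one-pass estimates with
$$\mathbb E\|U_t-\hat U_t\|^2\le Nr(1-\tilde q_t+o(1)),\qquad H(\hat U_t)=o(Nd).\tag{16}$$
The entropy bound holds because an integer variable with second moment at most $k\ge2$ has entropy $O(\log k)$.

## Appendix C: Lower Bound with Unlimited Memory

*Proof of Theorem 1:* Let $\mathcal I(\kappa)$ be the information about $U$, divided by $Nr$, in the measurements and the extra observations, given $U_0$ and $J$. Lemma 2 with $Z=U_0$ gives $\mathcal I(0)\le\Phi^*(0)+o(1)$.

For the reverse bound, (9), (13), and (15) give $\limsup_N\mathcal I'(\kappa)\le\partial_\kappa\Phi^*(\kappa)$. These derivatives are bounded by $T/2$. Hence, for fixed $K$,
$$\mathcal I(0)\ge\mathcal I(K)-\Phi^*(K)+\Phi^*(0)-o(1).$$
The extra observations alone give $\mathcal I(K)\ge\frac12\log\det(I+KC)$. Taking all $q_t=1$ gives $\Phi^*(K)\le\frac12\log\det(I+KC)+O(1/K)$. Letting $K\to\infty$ proves
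$$(Nr)^{-1}I(U;M|U_0,J)\to\Phi^*\qquad(\kappa=0)\tag{17}$$
for every positive vector of SNRs.

Now raise $\gamma_T$ from $\gamma$ to $\gamma+\delta$. The minimum error does not increase with SNR. By (11), the left side of (17) therefore increases by at most $\delta\,\mathcal E_T(\infty)/4+o(1)$. Let $N\to\infty$ and then $\delta\to0$, and use (13). This gives $\liminf\mathcal E_T(\infty)\ge1-\bar q_T^{\,2}$. Appendix B supplies the matching upper bound. ∎

## Appendix D: Lower Bound with Limited Memory

The key step concerns a single slot. Many independent samples from the posterior are each correlated with the measurements, in nearly orthogonal directions. A short summary cannot account for all these correlations.

Let $(U,Z)$ be independent of $(J,E)$. Let $b\to0$ with $b\ge1/d$, and put $\epsilon_0=b^{1/4}$. For $\epsilon>0$, let $Z'$ consist of $Z$ and a fresh observation $\sqrt\epsilon\,U+G$. Define
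$$D=(Z',J,M),\qquad m=\mathbb E[U|D],\qquad\Delta=U-m.$$
Denote the rows by $u_i,m_i,\Delta_i$. Let $\hat m$ be $m$ rounded to the grid $d^{-1}\mathbb Z$, so that $H(\hat m)=O(N\log d)$. Finally, put
$$c_{ij}=\mathbb E[\langle\Delta_i,\Delta_j\rangle|D],\qquad\chi_{ij}^2=\|\mathrm{Cov}(u_j,u_i|D)\|^2+\|\mathrm{Cov}(u_ju_j^T,u_i|D)\|^2.$$
Note that $|c_{ij}|\le\sqrt r\,\chi_{ij}$.

**Lemma 5.** *There is an $\epsilon\in[\epsilon_0,2\epsilon_0]$ such that*
$$\sum_{i,j}\mathbb E\chi_{ij}^2=O(N/\epsilon_0).\tag{18}$$
*For this $\epsilon$, every discrete function $S$ of $D$ that determines $\hat m$ and has $H(S)\le bNd$ satisfies*
$$I(U;M|Z',J,S)\ge\frac\gamma{4N}\,\mathbb E\|\Delta^T\Delta\|^2-o(N).\tag{19}$$

*Proof:* Integrate the second identity in (9) over $[\epsilon_0,2\epsilon_0]$, and sum over the entries of all $u_j$ and $u_ju_j^T$. Their variances sum to $O(N)$, which proves (18).

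Given $J$, the rows $u_i,m_i,\Delta_i$ have bounded moments of every order, by Jensen's inequality. Write $\sum_J$ for a sum over observed pairs $i<j$, and set
$$\Lambda=\mathbb E\sum\nolimits_J\langle\Delta_i,\Delta_j\rangle^2.$$

*Step 1: Posterior samples.* Put $K=\lceil d\sqrt b\,\rceil$ and $\mathcal C=(Z',J,S)$. Draw $U^1,\ldots,U^K$ independently from the posterior given $D$. Conditional independence and subadditivity of entropy give
$$K\,I(U;M|\mathcal C)\ge I(U^{1:K};M|\mathcal C)=\mathbb E\,\mathrm{KL}(\mathbb P_{M|U^{1:K},\mathcal C}\,\|\,\mathbb Q_J)-\mathbb E\,\mathrm{KL}(\mathbb P_{M|\mathcal C}\,\|\,\mathbb Q_J),$$
where $\mathbb Q_J$ is the law of pure noise on the mask. By the chain rule and convexity of divergence, the last term is at most
$$H(S)+\mathbb E\sum\nolimits_JX_{ij}^2/(2s^2)=H(S)+O(N).$$

The variables $\Theta_{ij}=\sum_{k=1}^K\langle u_i^k-\hat m_i,\,u_j^k-\hat m_j\rangle$ are functions of $(U^{1:K},\mathcal C)$. Apply the Donsker–Varadhan inequality to the first divergence, with the linear test function $\sum_JM_{ij}\Theta_{ij}/s^2$. This yields
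$$K\,I(U;M|\mathcal C)\ge\frac1{s^2}\,\mathbb E\sum\nolimits_J\Big(M_{ij}\Theta_{ij}-\frac12\Theta_{ij}^2\Big)-bNd-O(N).\tag{20}$$

*Step 2: The quadratic term.* Given $D$, the $K$ summands of $\Theta_{ij}$ are independent with mean $c_{ij}+O(d^{-2})$. By (18) and $K=o(\epsilon_0d)$,
$$\mathbb E\sum\nolimits_J\Theta_{ij}^2\le K(\Lambda+o(Nd))+O(K^2N/\epsilon_0)=K(\Lambda+o(Nd)).\tag{21}$$

*Step 3: The linear term.* Since $\mathbb E\sum_J|M_{ij}|=O(Nd\,s)$,
$$\mathbb E\sum\nolimits_JM_{ij}\Theta_{ij}=K\Big(\mathbb E\sum\nolimits_JM_{ij}c_{ij}+o(Nd)\Big).$$
On an observed pair, $\partial\,\mathbb E[f|D]/\partial M_{ij}=s^{-2}\mathrm{Cov}(f,X_{ij}|D)$. Apply this to $c_{ij}=\mathbb E[X_{ij}|D]-\langle m_i,m_j\rangle$ and integrate by parts in $E_{ij}$. Conditionally on $J$, we obtain
$$\begin{aligned}\mathbb E[E_{ij}c_{ij}]&=\mathbb E\,\mathrm{Cov}(\langle\Delta_i,\Delta_j\rangle,X_{ij}|D)\\&=\mathbb E\big[\langle\Delta_i,\Delta_j\rangle^2-c_{ij}^2+\langle\Delta_i,\Delta_j\rangle(\langle m_i,\Delta_j\rangle+\langle\Delta_i,m_j\rangle)\big].\end{aligned}$$

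Expanding $\Delta_j\Delta_j^T$ in terms of $u_ju_j^T$ and $u_j$ shows that
$$\big|\mathbb E[\langle\Delta_i,\Delta_j\rangle\langle m_i,\Delta_j\rangle|D]\big|=O\big(\|m_i\|(1+\|m_j\|)\chi_{ij}\big).$$
The other cross term is bounded in the same way, with $i$ and $j$ exchanged. By Cauchy–Schwarz and (18), the cross terms and the terms $X_{ij}c_{ij}$ contribute $O(\sqrt{Nd}\sqrt{N/\epsilon_0})=o(Nd)$ in total. The terms $c_{ij}^2$ contribute $O(N/\epsilon_0)=o(Nd)$. Hence
$$\mathbb E\sum\nolimits_JM_{ij}\Theta_{ij}=K(\Lambda+o(Nd)).\tag{22}$$
Insert (21) and (22) into (20). Since $s^2=d/\gamma$, $K\to\infty$, and $bd/K\to0$,
$$I(U;M|\mathcal C)\ge\frac{\gamma\Lambda}{2d}-o(N).\tag{23}$$

*Step 4: Removing the mask.* Bernstein's inequality and a union bound over $4^N$ pairs of sign vectors give
$$\mathbb E\max_{y,y'\in[-1,1]^N}\Big|\sum_{i<j}(J_{ij}-\rho)y_iy'_j\Big|=O(N\sqrt d).$$
Fix $L$, and put $\varphi_i=\Delta_i\Delta_i^T\mathbf 1\{\|\Delta_i\|\le L\}$. Applying the last bound to each of the $r^2$ entries of the $\varphi_i$ gives
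$$\Lambda\ge\mathbb E\sum\nolimits_J\langle\varphi_i,\varphi_j\rangle\ge\rho\,\mathbb E\sum_{i<j}\langle\varphi_i,\varphi_j\rangle-O(L^4N\sqrt d).$$
We have $\sum_{i,j}\langle\Delta_i,\Delta_j\rangle^2=\|\Delta^T\Delta\|^2$. By the moment bounds, truncation removes $O(N^2/L^2)$ from its expectation, and the diagonal contributes $O(N)$. Letting $N\to\infty$ and then $L\to\infty$ gives
$$\Lambda\ge\frac\rho2\,\mathbb E\|\Delta^T\Delta\|^2-o(Nd).$$
Together with (23), this proves (19). ∎

*Proof of Theorem 2:* Fix a sequence of trackers with $B=o(Nd)$. Run the estimates (16) alongside them. Let $Z_0$ consist of $U_0$ and the seed.

In slot $t$, apply Lemma 5 with $Z=Z_{t-1}$ and $S=(S_t,\hat U_t,\hat m)$, and put $Z_t=(Z',J_t,S)$. The entropy of $S$ is $o(Nd)$ uniformly in $\epsilon$, so a suitable $b\to0$ exists. The tracker's output is a function of $D$.

Write $v_t=1-\tilde q_t$ and $p_t=1-\nu^2\tilde q_{t-1}$. We prove by induction that
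$$\mathsf N(U_t|Z_t)\ge v_t-o(1).\tag{24}$$
This is trivial for $t=0$.

Suppose that it holds at $t-1$. The weak observation carries at most $\epsilon Nr/2=o(N)$ nats. Hence (10) gives $\mathsf N(U_t|Z')\ge p_t-o(1)$. The estimate $\nu\hat U_{t-1}$ gives $\mathsf P(U_t|Z')\le p_t+o(1)$. By (4), we have $1+\gamma\tilde q_tp_t=p_t/v_t$. Therefore (10) and (12), with $q=\tilde q_t$, yield
$$\frac{I(U_t;M_t|Z',J_t)}{Nr}\le\frac12\log\frac{p_t}{v_t}+\frac{\gamma v_t^2}4+o(1).\tag{25}$$

Put $v=\mathbb E\|\Delta\|^2/(Nr)$ and $\tau=\mathbb E\|\Delta^T\Delta\|^2/(rN^2)$. Then $\tau\ge v^2$ by Cauchy–Schwarz. Since $S$ is a function of $D$,
$$h(U_t|Z_t)=h(U_t|Z')-I(U_t;M_t|Z',J_t)+I(U_t;M_t|Z',J_t,S).$$
Substituting (19) and (25) gives
$$\log\mathsf N(U_t|Z_t)\ge\log v_t+\frac\gamma2(\tau-v_t^2)-o(1).\tag{26}$$

On the other hand, $Z_t$ contains $\hat m$, and $D$ determines $\hat U_t$. Thus
$$\mathsf N(U_t|Z_t)\le v+o(1),\qquad v\le v_t+o(1).\tag{27}$$
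It follows that $v$ is bounded away from zero, and that
$$\log v-\frac{\gamma v^2}2\ge\log v_t-\frac{\gamma v_t^2}2-o(1).$$

Since $p_t<1$, equation (4) gives $1/v_t-1>\gamma(1-v_t)$. Hence $\gamma v_t<1$, and so $\gamma v_t^2<1$. The function $\log y-\gamma y^2/2$ is strictly increasing on $(0,\gamma^{-1/2})$, so $v\to v_t$. Equations (26) and (27) now give $\tau\to v_t^2$ and $\mathsf N(U_t|Z_t)\to v_t$. This completes the induction.

It remains to bound the matrix error. We have $\mathbb E[X_t|D]=mm^T+[c_{ij}]$, and (18) gives $\mathbb E\sum c_{ij}^2=o(N^2)$. Also,
$$m^Tm=\mathbb E[U_t^TU_t-\Delta^T\Delta\,|D],\qquad\mathbb E\|U_t^TU_t-NI\|^2=O(N).$$
Jensen's inequality therefore yields
$$\mathbb E\|\mathbb E[X_t|D]\|^2\le\mathbb E\|NI-\Delta^T\Delta\|^2+o(N^2)=rN^2(1-2v+\tau+o(1))=rN^2(\tilde q_t^{\,2}+o(1)).$$
Every function of $D$ thus has normalized error at least $1-\tilde q_t^{\,2}-o(1)$. This proves (7). ∎

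## Appendix E: Steady-State Analysis

*Proof of Theorem 3:* The sequence $\bar q_t$ is nonincreasing by Theorem 1 and the monotonicity of $\mathcal E_t(\infty)$. The map $\tilde q_{t-1}\mapsto\tilde q_t$ is increasing and $\tilde q_1<\tilde q_0$, so $\tilde q_t$ decreases.

*Part 1.* The limit $\tilde q$ satisfies (4). It is therefore zero or a root of $\gamma(1-q)(1-\nu^2q)=1-\nu^2$. A root in $(0,1)$ exists exactly when $\gamma>1-\nu^2$. It is then unique, and it bounds every $\tilde q_t$ from below by induction.

*Part 2.* Let $\Phi_T^*$ be the minimum for horizon $T$, with $\kappa=0$ and all SNRs equal to $\gamma$. We first show that
$$\Phi_T^*/T\to\gamma\mathcal E_\star/4.\tag{28}$$

Put $\theta=\nu/(1-\nu^2)$, so that $\beta^2-4\theta^2=1$. The matrix $C^{-1}$ is tridiagonal. Its off-diagonal entries are $-\theta$, and its diagonal entries are $\beta$, except that the last is $1/(1-\nu^2)$. It differs from the corresponding circulant matrix $P^\circ$ by a bounded matrix of rank at most two. Both matrices have eigenvalues at least $(1-\nu)/(1+\nu)$. Replacing $C^{-1}$ by $P^\circ$ thus changes $\Phi$ by $O(1)$, uniformly in $q$. Introducing $\kappa>0$ changes it by $O(\kappa T)$.

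Define
$$f(z):=1-\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{\beta+z-2\theta\cos\omega}=1-(1+2\beta z+z^2)^{-1/2}=1-2\psi'(z).$$
For $P^\circ$ and fixed $\kappa>0$, we have $F_t(0)\to f(\kappa)>0$. By Lemma 3, the minimizer is unique for large $T$. It is therefore invariant under cyclic shifts, and hence constant. Riemann sums show that the minimum divided by $T$ tends to $\min_q\{\gamma(1-q)^2/4+\psi(\gamma q+\kappa)\}$. Letting $\kappa\to0$ proves (28).

Next, increase only the last SNR from $0$ to $\gamma$, in the spirit of Duncan's theorem [14]. The minimum moves from $\Phi_{T-1}^*$ to $\Phi_T^*$. Throughout, the vector $q=(q^{(T-1)},0)$ satisfies $F(q)\ge q$, and $F_T(q)=\nu^2\bar q_{T-1}$. By Lemma 3, the last entry of the fixed point stays between $\nu^2\bar q_{T-1}$ and $\bar q_T$. Integrating (13) gives
$$\frac\gamma4(1-\bar q_T^{\,2})\le\Phi_T^*-\Phi_{T-1}^*\le\frac\gamma4(1-\nu^4\bar q_{T-1}^{\,2}).$$
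Averaging over $T$ and using (28) proves the two inequalities in part 2.

The objective in (8) equals $1$ at $q=0$ and has derivative $2(q-f(\gamma q))$. The function $f$ is concave, with $f(0)=0$ and $f'(0)=\beta$. Hence $\mathcal E_\star<1$ exactly when $\gamma\beta>1$.

*Part 3.* Only the case $\tilde q>0$ remains. For $q\in[0,1]^T$, write $C^{-1}+\gamma\,\mathrm{Diag}(q)=(\beta+\gamma)I-W$, where $W$ has nonnegative entries. The Neumann series shows that the entries of the inverse next to the diagonal are at least $\theta/(\beta+\gamma)^2$. Consequently,
$$\partial F_t/\partial q_\tau\ge c:=\gamma\theta^2/(\beta+\gamma)^4\qquad\text{for }|t-\tau|=1.$$

The Kalman filter recursion gives $\tilde q_t=F_t(\tilde q_1,\ldots,\tilde q_t,0,\ldots,0)$. Lemma 3 then implies $q^{(T)}\ge(\tilde q_1,\ldots,\tilde q_T)$. Using the derivative bound twice,
$$q^{(T)}_{T-1}\ge\tilde q_{T-1}+c\,\tilde q_T,\qquad\bar q_T\ge\tilde q_T+c\,(q^{(T)}_{T-1}-\tilde q_{T-1})\ge(1+c^2)\tilde q_T.$$
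Letting $T\to\infty$ gives $\bar q>\tilde q$.

*Part 4.* Let $\mathcal E_t^\circ$ be the minimum error from slots $1,\ldots,t$ without $U_0$. It is nonincreasing in $t$, by stationarity. By (11), slot $t$ adds at least $Nr\gamma\,\mathcal E_t^\circ/4-o(N)$ nats of information. The chain rule and (17) give
$$\frac{T\gamma}4\,\mathcal E_T^\circ\le\frac{I(U_0;U_1)+I(U;M|U_0,J)}{Nr}+o(1)=\frac12\log\frac1{1-\nu^2}+\Phi_T^*+o(1).$$
Choose $T$ large and apply (28). By stationarity, the same error holds for every window of $T$ slots. ∎

## References

[1] R. Tripathi, B. Mohan, and K. Rajawat, "Adaptive low-rank matrix completion," *IEEE Trans. Signal Process.*, 2017, DOI 10.1109/TSP.2017.2695450.

[2] L. Xu and M. A. Davenport, "Dynamic matrix recovery from incomplete observations under an exact low-rank constraint," arXiv:1610.09420.

[3] Z. Chen, Y. Yang, and F. Yao, "Dynamic matrix recovery," arXiv:2305.10524.

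[4] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

[5] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," arXiv:2108.07356.

[6] M. Lelarge and L. Miolane, "Fundamental limits of symmetric low-rank matrix estimation," *Probab. Theory Related Fields*, 2019.

[7] J. Barbier and G. Reeves, "Information-theoretic limits of a multiview low-rank symmetric spiked matrix model," in *Proc. IEEE ISIT*, 2020.

[8] G. Reeves, "Information-theoretic limits for the matrix tensor product," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[9] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, and L. Peel, "Detectability thresholds and optimal algorithms for community structure in dynamic networks," *Phys. Rev. X*, 2016.

[10] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová, "Streaming Bayesian inference: Theoretical limits and mini-batch approximate message-passing," arXiv:1706.00705.

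[11] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903.

[12] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," in *Proc. COLT*, 2018.

[13] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," *Ann. Statist.*, 2024.

[14] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, 1970.

[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[16] F. Krzakala, J. Xu, and L. Zdeborová, "Mutual information in rank-one matrix estimation," in *Proc. IEEE ITW*, 2016.

[17] Y. Deshpande and A. Montanari, "Information-theoretically optimal sparse PCA," in *Proc. IEEE ISIT*, 2014.

[18] S. B. Hopkins and D. Steurer, "Efficient Bayesian estimation from few samples: Community detection and related problems," in *Proc. IEEE FOCS*, 2017.

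[19] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, 2020.

[20] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011, ch. 2.
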